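# Which C-stationary points can be limits of a warm-started first order augmented Lagrangian method?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For mathematical programs with complementarity constraints (MPCCs) satisfying MPCC-LICQ, feasible limits of first order augmented Lagrangian methods are known to be C-stationary. We ask which of these points can be reached when all constraints are penalized and each subproblem is solved by Armijo gradient steps from the previous iterate. We consider C-stationary points that satisfy MPCC-LICQ and have strictly complementary multipliers, but are not S-stationary. If the penalty factor is close enough to one, such a point is the limit of some run if and only if it is *balanced*, an explicit and nongeneric condition on first derivatives. An unbalanced point is then avoided as a limit from every starting point, without randomization or curvature information. With one biactive pair, no active ordinary inequality, and short steps, the criterion holds for every penalty factor. For compact feasible sets satisfying MPCC-LICQ and almost every linear perturbation of the objective, bounded and asymptotically feasible runs with a factor close enough to one accumulate only at S-stationary points.

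**Key words.** complementarity constraints, augmented Lagrangian methods, warm start, C-stationarity, S-stationarity

**AMS subject classifications.** 90C30, 90C33, 65K05

## 1. Introduction

We study the problem

$$
\text{(MPCC)}\qquad \min f(x)\quad\text{s.t.}\quad H(x)=0,\ \ G(x)\le0,\ \ g(x)\ge0,\ \ h(x)\ge0,\ \ g(x)^Th(x)\le0,
$$

where all functions are $C^2$ on $\mathbb R^n$. Such models arise in bilevel optimization and equilibrium problems [11]. They violate the standard constraint qualifications, so algorithms are judged by whether their limits are Clarke (C-), Mordukhovich (M-), or strongly (S-) stationary [13]. Under MPCC-LICQ, only S-stationary points can be local minimizers.

Izmailov, Solodov, and Uskov [7] proved that feasible limits of the safeguarded augmented Lagrangian method [1] are C-stationary under MPCC-LICQ. The constraint qualification was weakened in [2], with the same conclusion. Andreani, Secchin, and Silva [3] obtained M-stationarity under MPCC-LICQ by imposing a second order test on the subproblems, in the tradition of [4, 14]. This gives S-stationarity when the biactive multipliers are nonzero.

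Other methods obtain better limits by treating complementarity in a special way. They keep it in the subproblems [6, 8], use a tailored envelope [16], exchange branches [5], or solve linearized MPCCs [12]. In particular, the method of [5] reaches S-stationarity under MPCC-LICQ alone. For the general-purpose first order method, C-stationarity has remained the guarantee when the multipliers are unbounded. Genericity by itself does not improve it, since nondegenerate C-stationary points survive perturbation of the data [9].

The motivating example of [3] is the case $a=1$ of

$$
\min\ \tfrac12\big[(x_1-a)^2+(x_2-1)^2\big]\quad\text{s.t.}\quad x_1\ge0,\ \ x_2\ge0,\ \ x_1x_2\le0. \tag{1}
$$

For every $a>0$, the origin is a local maximizer and a limit of stationary points of the subproblems. Yet the experiments in [3], on 155 problems, report only three in which the first order method stopped at a merely C-stationary point that the second order method avoided. All three are symmetric in their two variables. This suggests a question: *which of these points can the first order method reach, given that each subproblem starts where the previous one ended?*

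We answer it for Armijo gradient steps with all constraints penalized. The points considered satisfy MPCC-LICQ and have strictly complementary multipliers. The answer is a condition that we call balance (Definition 2.4). In (1) it means $a=1$.

- If the penalty factor is close enough to one, no run converges to an unbalanced point (Theorem 3.5). The bound on the factor depends on the point, but not on the starting point, the step sizes, the safeguarded multiplier update, or the rate at which the tolerances vanish.
- With one biactive pair, no active component of $G$, and short steps, every factor is allowed (Theorem 3.6).
- In both settings, every balanced point is the limit of a suitably chosen run (Theorem 3.7).

Corollary 3.9 deduces S-stationarity for generic objectives, under the assumptions listed in the abstract.

The mechanism differs from the usual avoidance of strict saddles [10], which holds for almost every starting point and fails on a stable manifold. Here the saddle of the subproblem moves whenever the penalty parameter grows. The stopping test places the iterate near the old saddle. Unless the point is balanced, gradient steps from there pass below the level of the new one.

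Section 2 fixes the method and the definitions. Section 3 contains the convergence results, section 4 gives examples, and section 5 lists what remains open.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $v_+$ is the componentwise positive part of $v$, and the columns of $\nabla c$ are the gradients of the components of $c$. The *negative (positive) eigenspace* of a symmetric matrix is spanned by its eigenvectors with negative (positive) eigenvalues.

## 2. Basic concepts

### 2.1. The warm-started method

The augmented Lagrangian is $L_\rho(x,\mu)=f(x)+\Pi_\rho(x,\mu)$, where

$$
\Pi_\rho=\frac1{2\rho}\Big\{\|\mu^H+\rho H\|^2+\|(\mu^G+\rho G)_+\|^2+\|(\mu^g-\rho g)_+\|^2+\|(\mu^h-\rho h)_+\|^2+(\mu^0+\rho g^Th)_+^2\Big\}.
$$

Fix $\sigma,\chi\in(0,1)$ and a compact box $\mathcal B\ni0$ of multipliers whose inequality components are nonnegative. The following is the method of [1], with no lower-level constraints and a specified inner solver.

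**Algorithm 1.** Choose $x^0$, $\rho_1>0$, $\mu^1\in\mathcal B$, and positive tolerances $\varepsilon_k\to0$. For $k=1,2,\dots$ do the following.

*Step 1.* Write $L=L_{\rho_k}(\cdot,\mu^k)$ and set $y^0=x^{k-1}$. Take steps $y^{\ell+1}=y^\ell-\alpha_\ell\nabla L(y^\ell)$, with any $\alpha_\ell>0$ such that

$$
L(y^{\ell+1})\le L(y^\ell)-\sigma\alpha_\ell\|\nabla L(y^\ell)\|^2. \tag{2}
$$

After finitely many steps, possibly none, stop at some iterate $x^k$ with $\|\nabla L(x^k)\|\le\varepsilon_k$.

*Step 2.* Write all inequality constraints as $\mathcal C(x)\le0$. Let $V_k$ be the maximum norm of $\big(H(x^k),\max\{\mathcal C(x^k),-(\mu^{\mathcal C})^k/\rho_k\}\big)$. If $k>1$ and $V_k\le\chi V_{k-1}$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\gamma_j\rho_k$, where this is the $j$th increase.

*Step 3.* Choose any $\mu^{k+1}\in\mathcal B$.

A *run* is an infinite sequence generated in this way. The usual schedule is a constant factor $\gamma_j=\gamma>1$. We also allow *exploring* schedules, meaning bounded sequences $\gamma_j>1$ with a cluster point in $(1,1+\epsilon)$ for every $\epsilon>0$. An example is $10;\ 10,10^{1/2};\ 10,10^{1/2},10^{1/3};\ \dots$

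The number $(2\Pi_\rho/\rho)^{1/2}$ is the norm of the constraint violations after a shift by $\mu/\rho$. Hence

$$
\Big(\frac{2\Pi_{\rho_{k+1}}(x^k,\mu^{k+1})}{\rho_{k+1}}\Big)^{1/2}=\Big(\frac{2\Pi_{\rho_k}(x^k,\mu^k)}{\rho_k}\Big)^{1/2}+O(1/\rho_k). \tag{3}
$$

### 2.2. Stationarity concepts

At a feasible point $x^*$, let $I_G,I_g,I_h$ be the active index sets, and let $I_0=I_g\cap I_h$ be the set of biactive indices. *MPCC-LICQ* means that the gradients of $H$, $G_{I_G}$, $g_{I_g}$, and $h_{I_h}$ at $x^*$ are linearly independent.

**Definition 2.1.** The point $x^*$ is *W-stationary* if

$$
\nabla f+\nabla H\lambda^H+\nabla G\lambda^G-\nabla g\lambda^g-\nabla h\lambda^h=0\quad\text{at }x^*,
$$

where $\lambda^G\ge0$ and the multipliers of inactive constraints vanish. It is *C-stationary* if moreover $\lambda_i^g\lambda_i^h\ge0$ on $I_0$, and *S-stationary* if $\lambda_i^g,\lambda_i^h\ge0$ on $I_0$.

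**Theorem 2.2** ([7, Theorem 3.2]; see also [3, Theorem 3.1]). *Let $x^*$ be a feasible accumulation point of a run. If $\{\rho_k\}$ is bounded, then $x^*$ is S-stationary. If $\rho_k\to\infty$ and MPCC-LICQ holds at $x^*$, then $x^*$ is C-stationary.*

The values of the factors play no role in the proof of this result.

**Definition 2.3.** A point is *spurious* if it is C-stationary but not S-stationary, satisfies MPCC-LICQ, and has strictly complementary multipliers: $\lambda_i^G>0$ on $I_G$ and $\lambda_i^g\lambda_i^h\ne0$ on $I_0$.

Spurious points are not M-stationary, so they are among those excluded by the second order method of [3]. The definition places no condition on second derivatives.

### 2.3. Balanced points

Let $x^*$ be spurious. Let $J\subset I_0$ be the set of indices whose two multipliers are negative, and put $r=|J|\ge1$. Let $N$ be the set of pairs that are not biactive. After exchanging $g_i$ and $h_i$ where necessary, $g_i(x^*)=0<h_i(x^*)$ for $i\in N$. We split the active constraints into

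$$
z=(g_J,h_J),\qquad c=(H,\,-G_{I_G},\,g_{I_0\setminus J},\,h_{I_0\setminus J},\,g_N).
$$

The matrices $\nabla z$ and $\nabla c$ are evaluated at $x^*$ unless an argument is shown. Stationarity reads

$$
\nabla f(x^*)=\nabla c\,\nu^*-\nabla z\,b,\qquad b=-(\lambda_J^g,\lambda_J^h)>0.
$$

The entries of $\nu^*$ belonging to $I_G$ and $I_0\setminus J$ are positive.

Let $E=\begin{pmatrix}0&I_r\\I_r&0\end{pmatrix}$ and $q(z)=\frac12z^TEz=g_J^Th_J$. Let $P$ be the orthogonal projector onto $\ker\nabla c^T$, and put

$$
D=P\nabla z,\qquad A=DED^T,\qquad p=Db=-P\nabla f(x^*).
$$

By MPCC-LICQ, $D$ has full column rank. So $A$ has exactly $r$ positive and $r$ negative eigenvalues, and $p$ lies in its range.

**Definition 2.4.** A spurious point is *balanced* if $p$ is orthogonal to the negative eigenspace of $A$.

Balance imposes $r$ independent linear equations on the $2r$ multipliers $b$. If $J=\{j\}$, the negative eigenspace is spanned by the difference of the two normalized columns of $D$. The condition then becomes

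$$
\lambda_j^g\,\|P\nabla g_j(x^*)\|=\lambda_j^h\,\|P\nabla h_j(x^*)\|. \tag{4}
$$

## 3. Convergence results

### 3.1. The subproblem near a spurious point

Fix a spurious point $x^*$ and abbreviate $L=L_\rho(\cdot,\mu)$ and $\Pi=\Pi_\rho(\cdot,\mu)$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $(x,\rho)\to(x^*,\infty)$. They are uniform in $\mu\in\mathcal B$ and in the points that satisfy the stated hypotheses. Put

$$
t=\rho^{-1/3},\qquad Z=z(x)/t,\qquad \kappa=1+\sum_{i\in N}h_i(x^*)^2,\qquad\beta=(q(b)/\kappa)^{1/3}.
$$

Our model of the subproblem and its saddle point are

$$
\Phi(Z)=-b^TZ+\frac{q(Z)^2}{2\kappa},\qquad \bar Z=Eb/\beta .
$$

Indeed, $q(\bar Z)=\kappa\beta$, so $\nabla\Phi(Z)=\kappa^{-1}q(Z)EZ-b$ vanishes at $\bar Z$. Let $\bar X$ be the vector in the range of $A$ with $A\bar X=p/\beta$. Then $D^T\bar X=\bar Z$, and $x^*$ is balanced exactly when $\bar X$ lies in the positive eigenspace of $A$.

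We write $L=R+W$, where

$$
R=f+b^Tz-(\nu^*)^Tc,\qquad W=-b^Tz+(\nu^*)^Tc+\Pi .
$$

Note that $\nabla R(x^*)=0$. The multiplier estimates at $x$ are

$$
\pi=(\mu^0+\rho g^Th)_+,\qquad\hat\lambda_i^g=(\mu_i^g-\rho g_i)_+-\pi h_i,\qquad\hat\lambda_i^h=(\mu_i^h-\rho h_i)_+-\pi g_i .
$$

Let $\zeta=(\hat\lambda_J^g,\hat\lambda_J^h)$ and

$$
\nu=\big(-\mu^H-\rho H,\ \big((\mu^G+\rho G)_+\big)_{I_G},\ \hat\lambda^g_{I_0\setminus J},\ \hat\lambda^h_{I_0\setminus J},\ \hat\lambda^g_N\big).
$$

For $x$ near $x^*$ and large $\rho$,

$$
\nabla L(x)=\nabla f(x)-\nabla z(x)\zeta-\nabla c(x)\nu+\sum_{i\in N}\pi g_i\nabla h_i(x). \tag{5}
$$

The first lemma is a quantitative form of the multiplier bound behind Theorem 2.2. It uses only W-stationarity and MPCC-LICQ.

**Lemma 3.1.** *We have $\|(\zeta,\nu)\|=O(1+\|\nabla L\|)$, $\pi^2/\rho=o(1)(1+\|\nabla L\|)$, and*

$$
\nabla L=-\nabla z\,(\zeta+b)-\nabla c\,(\nu-\nu^*)+o(1)(1+\|\nabla L\|). \tag{6}
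$$

*Moreover, $\Pi\to0$ if $\nabla L\to0$.*

*Proof.* Let $\Theta=1+\|(\zeta,\nu)\|$. If $g_i,h_i>0$, then $\pi h_i\le\mu_i^g+|\hat\lambda_i^g|$. If $g_i,h_i<0$, then $\pi|h_i|\le\hat\lambda_i^g$. Since $g_i=o(1)$, it follows that $\pi g_ih_i\le o(1)\Theta$ for every $i$. Also $\pi/\rho=o(1)$, so

$$
\pi^2/\rho=\pi\mu^0/\rho+\pi g^Th=o(1)\Theta .
$$

Let $i\in N$. If $g_i>0$, the bound above gives $\pi g_i=o(1)\Theta$. If $g_i\le0$, then $\rho|g_i|\le\hat\lambda_i^g+\pi h_i$, and multiplying by $\pi/\rho$ gives the same estimate.

Thus (5) yields (6) with error $o(1)\Theta$. By MPCC-LICQ, $\Theta=O(1+\|\nabla L\|)$, which proves the three estimates. Finally, $\Pi=O((\Theta^2+\pi^2)/\rho)$. ∎

**Lemma 3.2.** *If $\nabla L\to0$, then $Z\to\bar Z$, $c=O(t^2)$, $\Pi/t\to\kappa\beta^2/2$, and $W/t\to\Phi(\bar Z)$.*

*Proof.* By Lemma 3.1, $\zeta\to-b$, $\nu\to\nu^*$, and $\pi^2/\rho\to0$. Eventually $\pi Ez\ge-\zeta\ge b/2$. Hence $\pi\to\infty$ and every entry of $\rho z$ tends to $+\infty$. So eventually $\zeta=-\pi Ez$, and $\pi z\to Eb$.

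The constraints $H$ and $G_{I_G}$ are $O(1/\rho)$, the latter because $\lambda^G_{I_G}>0$.

Let $i\in I_0\setminus J$. If $(\mu_i^g-\rho g_i)_+=0$ along a subsequence, then $-\pi h_i\to\lambda_i^g>0$ there. This gives

$$
\hat\lambda_i^h\ge\lambda_i^g\rho/(2\pi)-\pi|g_i|\to\infty,
$$

a contradiction. The same argument applies with $g$ and $h$ exchanged. Therefore $\rho g_i+\pi h_i$ and $\rho h_i+\pi g_i$ are bounded, and $g_i,h_i=O(1/\rho)$.

For $i\in N$, boundedness of $\hat\lambda_i^g$ gives $\rho g_i=-\pi h_i+O(1)$. Substituting in the definition of $\pi$, we obtain

$$
(\kappa+o(1))\pi=\rho q(z)=\rho\,(q(b)+o(1))/\pi^2 .
$$

Hence $t\pi\to\beta$, $Z\to\bar Z$, and $c=O(t^2)$. Also $2\rho\Pi=(\kappa+o(1))\pi^2$, which gives the last two limits. ∎

The next lemma also applies to inner iterates, whose gradients may be large.

**Lemma 3.3.** *Suppose that $Z$ stays in a compact subset of the open positive orthant and that $W/t$ is bounded above. Then, for a constant $a_0>0$ depending only on $\nu^*$:*

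(a) $W/t\ge\Phi(Z)+a_0\|c\|/t-o(1)$.

(b) $P\nabla L=D\nabla\Phi(Z)+O(\|c\|/t)+o(1)(1+\|\nabla L\|)$.

(c) *If $I_0=J$ and $I_G=\emptyset$, then $c=O(t^2)$. If in addition $\|\nabla L\|\le t^{-1/2}$, then $W/t=\Phi(Z)+o(1)$.*

*Proof.* No constraint is violated by more than $V=(2\Pi/\rho)^{1/2}+\|\mu\|/\rho$. In particular, each product $g_ih_i$ is at least $-O(V)$, and their sum is at most $V$. Hence $g_N=O(V)$, and also $H=O(V)$. The remaining components of $c$ are at least $-V$ and have positive multipliers. So

$$
(\nu^*)^Tc\ge a_0\|c\|-O(V).
$$

The bound on $W$ now gives $\Pi\le O(t)+O((t^3\Pi)^{1/2})$. Therefore

$$
\Pi=O(t),\qquad V=O(t^2),\qquad c=O(t),\qquad t\pi=O(1).
$$

For $i\in I_0\setminus J$ it follows that $g_ih_i\ge-O(t^3)$. By the Cauchy–Schwarz inequality,

$$
q(z)\le g^Th+\sum_{i\in N}h_i(-g_i)_++O(t^3)\le(\kappa+o(1))^{1/2}(2\Pi/\rho)^{1/2}+O(t^3).
$$

Thus $\Pi/t\ge q(Z)^2/(2\kappa)-o(1)$, which proves (a).

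Since $\rho z\to\infty$, we have $\zeta=-t\pi EZ$. By (6), statement (b) follows from

$$
t\pi=q(Z)/\kappa+O(\|c\|/t)+o(1)(1+\|\nabla L\|). \tag{7}
$$

If $\|\nabla L\|>t^{-1/2}$, then (7) holds because $t\pi$ and $q(Z)$ are bounded.

Otherwise $\nu=O(t^{-1/2})$, and for $i\in N$,

$$
-\rho g_i\le(\mu_i^g-\rho g_i)_+=\pi h_i+O(t^{-1/2}).
$$

Together with $\pi\ge\rho g^Th$, this gives $(\kappa+o(1))t\pi\ge q(Z)-o(1)$. So $t\pi$ is bounded away from zero. The positive part in the last display is then nonzero, and $\rho g_i=-\pi h_i+O(t^{-1/2})$. The definition of $\pi$ now yields

$$
(\kappa+o(1))\,t\pi=q(Z)+O(\|c\|^2/t^2)+O(t^{1/2}),
$$

which proves (7).

In case (c), $c=(H,g_N)=O(V)=O(t^2)$. If $\|\nabla L\|\le t^{-1/2}$, the same computation gives $\Pi/t=\kappa(t\pi)^2/2+o(1)=q(Z)^2/(2\kappa)+o(1)$. ∎

### 3.2. Escape from unbalanced points

Consider a run and an infinite index set $K$ such that

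$$
\lim_{k\in K}x^k=x^*,\qquad\lim_{k\in K}\rho_{k+1}/\rho_k=\gamma=s^3>1. \tag{8}
$$

Then $\rho_k\to\infty$. Our aim is to show that the very next subproblem leaves $x^*$ with a fixed decrease of the objective:

$$
\limsup_{k\in K}f(x^{k+1})<f(x^*). \tag{9}
$$

For $k\in K$, the symbols $L,W,t,y^\ell,\alpha_\ell$ refer to subproblem $k+1$. Thus $y^0=x^k$. We write $Z^\ell=z(y^\ell)/t$. Lemma 3.2, applied to subproblem $k$, and (3) give

$$
Z^0\to s\bar Z,\qquad c(y^0)=O(t^2),\qquad W(y^0)/t\to\Phi(s\bar Z),\qquad L(y^0)\to f(x^*). \tag{10}
$$

In the model, the starting level exceeds the saddle level by

$$
\Gamma=\Phi(s\bar Z)-\Phi(\bar Z)=\tfrac12\kappa\beta^2(s-1)^2(s^2+2s+3).
$$

Given $a>0$, call an inner index $\ell$ *high* if $L(y^0)-L(y^\ell)<(\Gamma+a)t$. By (2), the high indices form an initial segment.

**Lemma 3.4.** *Assume (8). Suppose that there is $a>0$ such that, for all large $k\in K$, every high index satisfies $\|\nabla L(y^\ell)\|\ge a$. Then (9) holds.*

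*Proof.* By Lemma 3.2, there are $\omega\in(0,a]$ and a ball $U$ centered at $x^*$ such that, for large $\rho$,

$$
x\in U,\quad\|\nabla L(x)\|<\omega\quad\Longrightarrow\quad W(x)/t\ge\Phi(\bar Z)-a/4. \tag{11}
$$

Define $\epsilon\in(0,1)$ by $(1-\epsilon)(\Gamma+a)=\Gamma+a/2$. Shrink $U$ so that $\|\nabla R\|\le\epsilon\sigma\omega$ on $U$.

Let $\ell$ be the first index with $y^\ell\notin U$ or $\|\nabla L(y^\ell)\|<\omega$. It exists for large $k$ because $\varepsilon_{k+1}\to0$. By (2),

$$
\Delta:=L(y^0)-L(y^\ell)\ge\sigma\omega\|y^\ell-y^0\|.
$$

Suppose that $y^\ell\in U$. Then $\ell$ is not high, and $|R(y^\ell)-R(y^0)|\le\epsilon\Delta$. Hence

$$
W(y^\ell)\le W(y^0)-(1-\epsilon)\Delta\le\big(\Phi(\bar Z)-a/2+o(1)\big)t,
$$

contrary to (11).

So $y^\ell\notin U$, and $\Delta$ is bounded away from zero. Since $f(x^{k+1})\le L(x^{k+1})\le L(y^0)-\Delta$, the conclusion follows from (10). ∎

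**Theorem 3.5.** *Let $x^*$ be an unbalanced spurious point. There is $\bar\gamma>1$, independent of the run, such that (8) with $\gamma<\bar\gamma$ implies (9).*

*Proof.* We first find an unstable direction that is excited by the penalty increase. We have

$$
\nabla^2\Phi(\bar Z)=\beta E+\frac{bb^T}{\kappa\beta^2},\qquad\nabla^2\Phi(\bar Z)\bar Z=3b.
$$

This Hessian is negative definite on the $r$-dimensional subspace $\{Z: b_jZ_j+b_{r+j}Z_{r+j}=0,\ j=1,\dots,r\}$. Therefore

$$
B=D\nabla^2\Phi(\bar Z)D^T=\beta A+\frac{pp^T}{\kappa\beta^2}
$$

has at least $r$ negative eigenvalues. If all the corresponding eigenvectors were orthogonal to $p$, they would be eigenvectors of $A$ spanning its negative eigenspace, and $x^*$ would be balanced.

So $Be=-\theta e$ for some $\theta>0$ and some $e$ with $p^Te\neq0$. Put $u=-\theta^{-1}\nabla^2\Phi(\bar Z)D^Te$. Then $Du=e$ and $u^T\bar Z=-3p^Te/\theta\ne0$. Scale $e$ so that $u^T\bar Z=1$. Near $\bar Z$,

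$$
e^TD\nabla\Phi(Z)=-\theta u^T(Z-\bar Z)+O(\|Z-\bar Z\|^2). \tag{12}
$$

Let $\delta=s-1\le1$ and $a=\delta^2$. Below, $C$ denotes constants independent of $\delta$, $k$, and $\ell$. We first take $\delta$ small and then $k$ large.

We use Lemma 3.3 on the set where $\|x-y^0\|\le t$, $W/t\le\Phi(\bar Z)+1$, and $Z$ lies in a fixed small ball around $\bar Z$. Let $\epsilon_k\to0$ bound $\|e\|$ times the factor $o(1)$ in part (b) on this set. We claim that every high index satisfies

$$
e^T\nabla L(y^\ell)\le-\theta\delta/4+\epsilon_k\|\nabla L(y^\ell)\|. \tag{13}
$$

For large $k$, inequality (13) implies

$$
\|\nabla L(y^\ell)\|\ge\frac{\theta\delta}{8\|e\|}. \tag{14}
$$

Let $\ell$ be high, and assume (13) for all earlier indices. By (2), (14), and $\Gamma\le C\delta^2$, the length of the path up to $y^\ell$ satisfies

$$
\sum_{i<\ell}\alpha_i\|\nabla L(y^i)\|\le C\delta t. \tag{15}
$$

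Thus $\|Z^\ell-\bar Z\|\le C\delta$ and $R(y^\ell)-R(y^0)=o(t)$. Since $L$ has not increased,

$$
W(y^\ell)/t\le\Phi(\bar Z)+\Gamma+o(1).
$$

Lemma 3.3 therefore applies at $y^\ell$. As $\Phi(Z^\ell)\ge\Phi(\bar Z)-C\delta^2$, part (a) gives $\|c(y^\ell)\|\le C\delta^2t$. Linearizing $c$ and using (10), we get $\|(I-P)(y^\ell-y^0)\|\le C\delta^2t$. Linearizing $z$ then gives

$$
u^T(Z^\ell-\bar Z)\ge\delta+\frac{e^T(y^\ell-y^0)}t-C\delta^2-o(1).
$$

By the induction hypothesis and (15),

$$
e^T(y^\ell-y^0)=-\sum_{i<\ell}\alpha_ie^T\nabla L(y^i)\ge-C\epsilon_k\delta t.
$$

Hence $u^T(Z^\ell-\bar Z)\ge\delta/2$. Since $Pe=e$, Lemma 3.3(b) and (12) yield

$$
e^T\nabla L(y^\ell)\le-\theta\delta/2+C\delta^2+\epsilon_k\big(1+\|\nabla L(y^\ell)\|\big).
$$

This proves (13). So (14) holds at every high index. Its right-hand side exceeds $a=\delta^2$ for small $\delta$, and Lemma 3.4 applies. ∎

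For a single biactive pair, we can follow the model far from its saddle point.

**Theorem 3.6.** *Let $x^*$ be an unbalanced spurious point with $|I_0|=1$ and $I_G=\emptyset$. Suppose that the largest step size in subproblem $k$ is $o(\rho_k^{-1/3})$. Then (8) implies (9) for every $\gamma>1$.*

The theorem allows equality constraints and any number of pairs that are not biactive. The step condition covers the usual steps of order $1/\rho_k$.

*Proof.* Consider the model flow

$$
X'=p-\psi AX,\qquad\psi=q(D^TX)/\kappa,\qquad X(0)=s\bar X .
$$

Then $Z(\tau)=D^TX(\tau)$ solves $Z'=-D^TD\nabla\Phi(Z)$.

Let $\theta_+>0>-\theta_-$ be the nonzero eigenvalues of $A$. Split $\bar X=\bar X_++\bar X_-$ accordingly, and put $q_\pm=\theta_\pm\|\bar X_\pm\|^2/2$. We have $q_+-q_-=\kappa\beta>0$, and $q_->0$ because $x^*$ is unbalanced. With $X=w_+\bar X_++w_-\bar X_-$, the flow reads

$$
w_+'=\theta_+(\beta-\psi w_+),\qquad w_-'=\theta_-(\psi w_--\beta),\qquad\kappa\psi=q_+w_+^2-q_-w_-^2 .
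$$

Initially $w_\pm=s$ and $\psi=s^2\beta$. As long as $\psi>\beta$, we have $0<w_+\le s$ and $w_-'\ge\theta_-\beta(w_--1)$. So $\psi$ reaches $\beta$ at a finite first time $T_1$. At that time $w_->s\ge w_+$ and

$$
q_+(w_+^2-1)=q_-(w_-^2-1)=:q_0>0.
$$

Since $b^TZ=2\beta(q_+w_+-q_-w_-)$ and $q(Z(T_1))=q(\bar Z)$, we find

$$
\Phi(Z(T_1))-\Phi(\bar Z)=-2\beta q_0\Big(\frac1{w_++1}-\frac1{w_-+1}\Big)<0.
$$

Up to $T_1$, the orbit stays in the open quadrant because $q(Z)>0$. It meets no equilibrium because it is not constant. Hence there are $T_2>T_1$ and $a>0$ such that $Z>0$ and $\|D\nabla\Phi(Z)\|\ge2a$ on $[0,T_2]$, while $\Phi(Z)\le\Phi(\bar Z)-2a$ on $[T_1,T_2]$.

We now compare the iterates with this orbit. Put $\tau_\ell=\sum_{i<\ell}\alpha_i/t$, whose increments are $o(1)$. For high indices with $\tau_\ell\le T_2$, condition (2) gives

$$
\sum_{i<\ell}\frac{\alpha_i}t\|\nabla L(y^i)\|^2\le\frac{\Gamma+a}\sigma. \tag{16}
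$$

So each step before $\ell$ has length $o(t)$. By Cauchy–Schwarz, their total length is $O(t)$. It follows that $R(y^\ell)-R(y^0)=o(t)$ and that $W(y^\ell)/t$ is bounded above.

Fix a compact neighborhood of the orbit inside the open quadrant. While $Z^0,\dots,Z^\ell$ lie in it, Lemma 3.3(c) gives $(I-P)(y^\ell-y^0)=o(t)$, and Lemma 3.3(b) gives

$$
Z^\ell=s\bar Z-\sum_{i<\ell}\frac{\alpha_i}tD^TD\nabla\Phi(Z^i)+o(1).
$$

By the discrete Gronwall inequality, $Z^\ell=Z(\tau_\ell)+o(1)$ uniformly. Consecutive points $Z^\ell$ differ by $o(1)$, so the neighborhood is not left. Lemma 3.3(b) now shows that $\|\nabla L(y^\ell)\|\ge a$ for all high indices with $\tau_\ell\le T_2$.

Suppose that some high index had $\tau_\ell>T_2$. By (16), some high index $i$ with $\tau_i\in[T_1,T_2]$ would satisfy $\|\nabla L(y^i)\|=O(1)$. Lemma 3.3(c) would give $W(y^i)/t\le\Phi(\bar Z)-2a+o(1)$. Then $L(y^0)-L(y^i)\ge(\Gamma+2a-o(1))t$, which is impossible for a high index. Lemma 3.4 completes the proof. ∎

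### 3.3. Convergence to balanced points

The converse uses Ważewski's retraction principle [17].

**Theorem 3.7.** *Let $x^*$ be a balanced spurious point. There is $\bar\gamma>1$ such that, for every constant factor $\gamma\in(1,\bar\gamma)$, some run with $\mu^k\equiv0$ and step sizes $O(1/\rho_k)$ converges to $x^*$. If $|I_0|=1$ and $I_G=\emptyset$, one can take $\bar\gamma=\infty$.*

*Proof.* Take $\mu=0$ and $s=\gamma^{1/3}$. Let $P_+$ be the orthogonal projector onto the positive eigenspace of $A$, which contains $p$ and $\bar X$.

*Coordinates.* Let $\hat h(x)$ be indexed like $c$, with entry $h_i(x)$ in the position of $g_i$ for $i\in N$ and zeros elsewhere. Put $F=c+(g^Th)\hat h$. The Jacobian of $F$ at $x^*$ is $S\nabla c^T$, where $S=I+\hat h(x^*)\hat h(x^*)^T$. Thus

$$
X=P_+(x-x^*)/t,\qquad Y=(P-P_+)(x-x^*)/t,\qquad\tilde\nu=-\rho F(x)
$$

are coordinates on a fixed neighborhood of $x^*$. Write $|v|=(v^TS^{-1}v)^{1/2}$ and define

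$$
\mathcal N_\rho=\{x:\ \|X-\bar X\|\le a,\ \ \|Y\|\le a,\ \ |\tilde\nu-\nu^*|\le d\}.
$$

Here $a>0$ is small. We take $d>0$ so small that the entries of $\tilde\nu$ belonging to $I_G$ and $I_0\setminus J$ are positive.

On $\mathcal N_\rho$ we have $x-x^*=O(t)$ and $F=O(t^3)$. Hence $(I-P)(x-x^*)=O(t^2)$, and $Z=D^T(X+Y)+O(t)$ is close to $\bar Z$. Also $g_i=-(g^Th)h_i+O(t^3)$ for $i\in N$, and the other components of $c$ are $O(t^3)$. Therefore

$$
(\kappa+o(1))\,g^Th=q(z)+O(t^3).
$$

It follows that $g_N<0$ and $t\pi=\psi+o(1)$, where $\psi=q(Z)/\kappa>0$. Consequently $\zeta=-t\pi EZ$ and $\nu=\tilde\nu+o(1)$. By (6),

$$
\nabla L=\nabla z\,\nabla\Phi(Z)-\nabla c\,(\tilde\nu-\nu^*)+o(1)\quad\text{on }\mathcal N_\rho. \tag{17}
$$

*Dynamics.* For $k\ge k_0$, stage $k$ uses $\rho=\gamma^k$ and a constant step size $\alpha\le1/\rho$. Join consecutive iterates by segments, each traversed in time $\alpha/t$. We take $\alpha$ so small that (2) holds near $x^*$ and the velocity is $-t(\nabla L(x)+o(1))$. By (17),

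$$
(X+Y)'=p-\psi A(X+Y)+o(1),\qquad t^2\tilde\nu'=S\nabla c^T\nabla L+o(1).
$$

By balance, $p$ has no $Y$-component. Moreover, $Y^TAY\le0$. On the positive eigenspace, the function

$$
\Phi(D^TX)=-p^TX+(X^TAX)^2/(8\kappa)
$$

has minimizer $\bar X$ and a positive definite Hessian away from zero. So there are constants $a_1,C>0$, independent of $d$ and of small $a$, and a positive sequence $e_k\downarrow0$, such that on $\mathcal N_\rho$ the right derivatives satisfy

$$
\begin{aligned}
\|Y\|'&\ge-e_k,\\
\|X-\bar X\|'&\le-a_1\|X-\bar X\|+C\|Y\|+e_k,\\
t^2|\tilde\nu-\nu^*|'&\le-a_1|\tilde\nu-\nu^*|+C\|X-\bar X\|+C\|Y\|+e_k .
\end{aligned} \tag{18}
$$

Reduce $a$ so that $Ca<a_1d$. Choose $\bar\gamma$ so that $(s-1)\|\bar X\|<a$ and $(\gamma-1)|\nu^*|<d$ whenever $\gamma<\bar\gamma$. Put $\eta_k=e_k^{1/3}$. Let stage $k$ last for time $1/\eta_k$, adjusting $\alpha$ to obtain a whole number of steps. Take $k_0$ large.

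By (18), a path that starts stage $k$ in $\mathcal N_\rho$ stays there as long as $\|Y\|\le2\eta_k$. If this bound holds throughout the stage, then $X-\bar X=o(1)$ during its second half, and hence $\tilde\nu-\nu^*=o(1)$ at its end. Passing to the next stage replaces $(X,Y,\tilde\nu)$ by $(sX,sY,\gamma\tilde\nu)$. By the choice of $\bar\gamma$, the path then starts in $\mathcal N_{\gamma\rho}$.

*Choice of the starting point.* Let $\varrho$ decrease linearly from $\eta_k$ to $\eta_{k+1}/s$ during stage $k$. Then $Y/\varrho$ is continuous in time, also between stages, and

$$
\varrho'\le-(1-1/s)e_k^{2/3}<-e_k.
$$

Thus $\|Y\|/\varrho$ exceeds one immediately after it first equals one.

Start stage $k_0$ on the disc $\{X=\bar X,\ \tilde\nu=\nu^*,\ \|Y\|\le\eta_{k_0}\}$. The path depends continuously on its starting point. If every path reached $\|Y\|=\varrho$, the first time of contact would also be continuous. The value of $\eta_{k_0}Y/\varrho$ at that time would define a retraction of the disc onto its boundary, which is impossible.

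So some path satisfies $\|Y\|<\varrho$ forever. It converges to $x^*$, and by (17) the gradients at the ends of the stages tend to zero.

Choose tolerances tending to zero that these endpoints satisfy. Whenever Step 2 keeps $\rho$ unchanged, repeat the current iterate with the same tolerance. Since $g^Th>0$, the next test fails and $\rho$ increases. This gives a run of Algorithm 1.

Finally, suppose that $|I_0|=1$ and $I_G=\emptyset$, and let $\gamma>1$ be arbitrary. Then $X$ ranges over a line. Replace the ball $\|X-\bar X\|\le a$ by the segment from $\bar X/2$ to $2s\bar X$. Estimates (17) and (18) hold there as well. No entry of $\tilde\nu$ needs a sign, so we can take $d$ so large that $C\|X-\bar X\|<a_1d$ on the segment and $(\gamma-1)|\nu^*|<d$. The rest of the proof is unchanged. ∎

### 3.4. The attainable limits

**Corollary 3.8.** *Let $x^*$ be a spurious point.*

(a) *For every constant factor sufficiently close to one, $x^*$ is the limit of some run if and only if it is balanced.*

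(b) *If $|I_0|=1$ and $I_G=\emptyset$, the same equivalence holds for every constant factor, among runs with step sizes $O(1/\rho_k)$.*

(c) *With an exploring schedule, no run converges to $x^*$ unless it is balanced.*

*Proof.* If a run converges to $x^*$, Theorem 2.2 shows that the penalty is increased infinitely often. So (8) holds for some $K$, and in case (c) we can arrange that $\gamma<\bar\gamma$. Since (9) contradicts convergence, Theorems 3.5 and 3.6 show that $x^*$ is balanced. The converses in (a) and (b) are Theorem 3.7. ∎

For generic objectives, convergence of the run need not be assumed. We use linear perturbations in the manner of [15].

**Corollary 3.9.** *Suppose that the feasible set is compact and that MPCC-LICQ holds at each of its points. For almost every $v\in\mathbb R^n$, there is $\bar\gamma>1$ such that the following holds for the objective $f_v(x)=f(x)+v^Tx$. If the factor is a constant in $(1,\bar\gamma)$, or the schedule is exploring, then every bounded run whose accumulation points are all feasible has only S-stationary accumulation points.*

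*Proof.* The feasible points with given active sets form a $C^2$ manifold. The pairs $(x,\lambda)$ of such a point and multipliers for its active constraints form a manifold of dimension $n$. The stationarity equation defines $v$ as a $C^1$ function of $(x,\lambda)$, and this function maps null sets to null sets.

Consider the pairs for which some active multiplier vanishes, or the balance equations hold for some nonempty $J\subset I_0$. They form a closed set. Its fiber over each $x$ is a finite union of proper subspaces, so the set is null. We discard its image. By Sard's theorem, we may also discard the critical values.

For the remaining $v$, there are finitely many W-stationary points. Indeed, a limit of distinct W-stationary points would be W-stationary, with convergent multipliers by MPCC-LICQ. No active multiplier vanishes at the limit, so the active sets would eventually agree. This contradicts the inverse function theorem.

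These points lie on countably many local $C^1$ branches $x(v)$, and the gradient of $v\mapsto f_v(x(v))$ is $x(v)$. Two different points can therefore have equal values only when $v$ lies on one of countably many hypersurfaces. We discard these too. Let $\bar\gamma$ be the smallest of the constants of Theorem 3.5 over the finitely many spurious points, or $\infty$ if there are none.

By Theorem 2.2, we need only consider runs with $\rho_k\to\infty$. Their accumulation points are C-stationary. Lemma 3.1 and (3) give

$$
f_v(x^{k+1})\le L_{\rho_{k+1}}(x^k,\mu^{k+1})=f_v(x^k)+o(1).
$$

The accumulation points are finite in number and have distinct values. So, for large $k$, the run cannot pass from a small neighborhood of the lowest one to a small neighborhood of another. It therefore converges. By the proof of Corollary 3.8, its limit is not spurious, and hence is S-stationary. ∎

## 4. Examples

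**The family (1).** The origin has multipliers $(-a,-1)$. By (4), it is balanced only for $a=1$. For every $a>0$ and large $\pi$, the point

$$
x=\frac{(\pi-a,\ a\pi-1)}{\pi^2-1}
$$

is exactly stationary for $L_\rho(\cdot,0)$ with $\rho=\pi/(x_1x_2)$. These points tend to the origin, so no argument based only on the first order stopping test can exclude it. By Theorem 3.6, however, for $a\ne1$ no run with short steps converges to the origin, whatever its starting point and constant factor.

**The three test problems of [3].** The problems mentioned in the introduction are `scholtes3`, `scale4`, and `scale5`. Each has the constraints of (1) and an objective symmetric in $x_1$ and $x_2$, so the origin is balanced. This agrees with our criterion. It is not a consequence of it, because the inner solver used in [3] is not a pure gradient method.

**The gradient direction matters.** Minimize $-x_1-2x_2$ under the constraints of (1), with $\mu=0$. The origin is an unbalanced spurious point. On the ray $x=w(2,1)$, $w>0$, we have

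$$
\nabla L=(2\rho w^3-1)\begin{pmatrix}1\\2\end{pmatrix},\qquad\nabla^2L=\rho w^2\begin{pmatrix}1&4\\4&4\end{pmatrix}.
$$

The Newton step stays on this ray and replaces $w$ by $w-(2\rho w^3-1)/(6\rho w^2)$. If $2\rho w^3>1$, the iterates decrease to $(2\rho)^{-1/3}$, and $L$ decreases at every step. Increasing $\rho$ preserves the inequality $2\rho w^3>1$. Warm-started Newton steps therefore lead to the origin, for every constant factor. With such an inner solver, a test like that of [3] is still needed.

## 5. Conclusions

With warm-started gradient steps and a penalty factor close enough to one, balance decides exactly whether a spurious point can be a limit of the fully penalized method. For generic objectives, under the assumptions of Corollary 3.9, the first order method thus has the same S-stationarity guarantee as the second order method of [3].

Three cases are not covered. The first is a large constant factor with several biactive pairs or active ordinary inequalities, where the active set may change on the way from one saddle to the next. The second is the failure of strict complementarity of the multipliers. The third is the treatment of bounds by projection instead of penalization.
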